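# Dimension-Free Targeted Active Learning for Rapidly Mixing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted active learning aims to answer one question about a probabilistic model without paying to learn the rest of it. Existing guarantees for general targets nevertheless grow with the dimension of the whole model. We remove this dependence for models whose Gibbs sampler mixes quickly. Our algorithm, LDBAL, greedily reduces the distance between the two ends of a short run of the sampler. It comes within $\epsilon$ of the best adaptive $k$-query policy using $\mathrm{poly}(k/\epsilon)$ queries, with an exponent that depends only on a mixing constant. It matches the best batch of $k$ experiments using $O(k\log^2k/\epsilon^2)$ queries. Neither bound depends on the number of parameters or candidate experiments. The results cover linear and logistic regression with designs of bounded spectral norm, dense high-temperature Ising models, and bounded-degree spin systems with spectral independence and bounded marginals. The main tool is a decision-tree inequality for measures that need be neither product nor monotone. Without mixing, a standard decoding assumption forces efficient policies to pay for the full dimension.

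## 1 Introduction

A laboratory can usually afford only a few of the experiments available to it. Its question is often narrow, such as the sign of one effect or the identity of the best drug. The model needed to interpret the experiments is much larger, and most of its parameters are nuisance.

Tosh, Tec and Tansey (2022) formalized this situation as *targeted active learning*. The question is encoded as a distance between parameters, and the learner tries to shrink the average diameter of the posterior. They motivate the framework with a regression problem in which a few coordinates can be learned at a cost independent of the ambient dimension. Their bound for their algorithm PDBAL, however, is linear in the dimension of the entire model. Competitive guarantees for noisy Bayesian active learning have the same feature, since they lose a power of the logarithm of the number of hypotheses.

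The optimal policy pays for nuisance parameters only when it must, but finding it by dynamic programming takes time exponential in the budget. Can an efficient policy compete with it at a price that is independent of the size of the model?

We show that it can when the model's Gibbs sampler mixes quickly. PDBAL compares two independent posterior draws. We compare two draws joined by a short run of the sampler, and we query the outcome whose freezing keeps the two ends closest. We call this rule Local Diameter-based Active Learning (LDBAL) and prove three results.

- **Adaptive benchmark.** Suppose one Gibbs step stays inside any event of probability $\delta$ with conditional probability at most $\delta^{1/\eta}$. Then LDBAL comes within $\epsilon$ of the optimal adaptive $k$-query policy after $(2\eta k/\epsilon)^{O(\eta)}$ queries (Theorem 4).
- **Batch benchmark.** Suppose only that the sampler has relaxation time $\tau$. Then $\tilde O(\tau k\log(1/\epsilon))$ queries give a constant-factor approximation, plus $\epsilon$, to the diameter achieved by the best set of $k$ experiments (Theorem 5).
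- **Hardness without mixing.** Under a decoding assumption, some models with exact polynomial-time posterior samplers force every efficient policy to make a number of queries linear in the dimension, although polylogarithmically many suffice (Theorem 10).

The target may be discontinuous and may depend on every parameter. Along the way, we show that shallow decision trees have influential variables under all of these measures (Corollary 8).

### 1.1 Related work

**Bayesian active learning.** Diameter-based learning is due to Tosh and Dasgupta (2017). Golovin, Krause and Ray (2010), Chen, Hassani and Krause (2017), and Gan, Jia and Li (2021) compete with optimal policies under noise. They lose factors that are at least logarithmic in the number of hypotheses, and hence at least linear in the dimension.

**Value of information.** Optimal observation selection is intractable even in polytrees (Krause and Guestrin, 2009). Greedy selection has dimension-free guarantees against batch designs in special cases. One is mutual information with outcomes that are independent given the target (Krause and Guestrin, 2005). Another is linear prediction under spectral conditions (Das and Kempe, 2011). Mussmann (2026) analyzes myopic selection in Bayesian linear regression. These results do not address nonlinear targets with nuisance parameters, for which no single experiment need be informative.

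**Decision trees and influences.** The closest work is that of Blanc, Gupta, Lange and Tan (2020) and Blanc, Lange and Tan (2022). They grow decision trees under the uniform distribution using noisy influences and noise sensitivity. Their analysis uses the inequality of O'Donnell, Saks, Schramm and Servedio (2005), known as OSSS. LDBAL carries their idea to dependent outcomes. Our batch bound uses the normalized influences of Iyer, Tal and Whitmeyer (2021).

Duminil-Copin, Raoufi and Tassion (2019) extended OSSS to monotonic measures. Koehler, Lifshitz, Minzer and Mossel (2024) proved KKL-type theorems for mixing Markov random fields. For trees of depth $k$, bounds of that type give an influence exponentially small in $k$. Ours is polynomial and needs no monotonicity.

## 2 Setting

Let $\theta\sim\pi$ be the parameter and $\mathcal X=\{1,\dots,m\}$ a pool of experiments. Querying $x$ reveals an outcome $Y_x$. Replicates count as separate experiments. The joint law of $\theta$ and $Y=(Y_x)_{x\in\mathcal X}$ is known, and all spaces are standard Borel.

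We assume there is a variable $W$ such that **the outcomes are independent given $W$**. In the models of Tosh et al. one can take $W=\theta$. Section 4.1 gives other choices.

A *history* $H=(S,y_S)$ lists the experiments run so far and their outcomes. We write $\mu_H$ for the conditional law of all variables given $H$, and $\mathbb E_H$ for the corresponding expectation.

The objective is a distance of the form

$$d(\theta,\theta')=\tfrac12|\phi(\theta)-\phi(\theta')|^2\in[0,1],$$

where $\phi$ is a measurable map into a separable Hilbert space with norm $|\cdot|$. This includes the indicator that two parameters disagree on a discrete quantity, and averages of such indicators. It therefore covers the sign, largest-coordinate and Kendall objectives of Tosh et al., as well as their squared-error objective. The average diameter is

$$\text{avg-diam}(H)=\mathbb E_{\theta,\theta'\sim\mu_H}\,d(\theta,\theta')=\mathbb E_H|\phi-\mathbb E_H\phi|^2 .$$

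Let $\mathrm{OPT}_k$ be the infimum of the expected final average diameter over adaptive policies with at most $k$ queries. Let $\mathrm{OPT}^{\rm batch}_k$ be the same quantity for fixed sets of $k$ experiments. Deterministic policies suffice in both definitions.

## 3 Local DBAL (LDBAL)

To see why independent draws are not enough, let the outcomes be independent fair bits and let the target be the parity of two of them. PDBAL gives all $m$ experiments the same score, as does information gain. Now compare two outcome vectors that differ in only a fraction of their coordinates. Freezing a relevant bit makes their parities agree more often, while freezing any other bit does nothing.

**Runs.** Fix the benchmark budget $k$ and a mean run length $\lambda>0$. Put $L=\lceil\log_2k\rceil+1$. A *run* from history $H$ with frozen set $F\supseteq S$ is the following simulation.

1. Draw $Y^0\sim\mu_H$. Independently draw $N$ with $\Pr(N=j)=\lambda^j/(1+\lambda)^{j+1}$ for $j\ge0$.
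2. For $j=1,\dots,N$, draw $W$ given $Y=Y^{j-1}$, and draw $p$ uniformly from $\{1,\frac12,\dots,2^{-(L-1)}\}$. Form $Y^j$ by redrawing each coordinate outside $F$ from its law given $W$, independently with probability $p$.
3. Independently draw $\theta$ given $Y=Y^0$ and $\theta'$ given $Y=Y^N$. Return $d(\theta,\theta')$.

The *local diameter* $D(H)$ is the expected return when $F=S$. The *score* $s_H(x)$ is the expected return when $F=S\cup\{x\}$. Conditioning on $Y^0_x$ shows that

$$s_H(x)=\mathbb E_H\,D\big(H\cup(x,Y_x)\big). \tag{1}$$

> **Algorithm 1: LDBAL selection**
>
> **Input:** history $H=(S,y_S)$ and parameters $k,\lambda,M$.
>
> For each $x\notin S$, let $\hat s_H(x)$ be the mean of $M$ independent runs with $F=S\cup\{x\}$.
>
> **Return** $\arg\min_x\hat s_H(x)$.

Each query costs at most $mM$ runs of expected length $\lambda$. The algorithm evaluates no densities or entropies. By Hoeffding's lemma,

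$$\mathbb E\max_x|\hat s_H(x)-s_H(x)|\le\zeta:=\sqrt{\ln(2m)/(2M)}. \tag{2}$$

The analysis uses the estimates only through (2). Approximate samplers therefore suffice: quadruple $M$ and simulate each run to total variation error $\zeta/2$.

## 4 Theory

Fix a history $H$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm on Hilbert-valued functions in $L^2(\mu_H)$. Write $\operatorname{Var}(u)=\|u-\mathbb E_Hu\|^2$.

Given $W$, the unobserved outcomes are independent. Every square-integrable $u(W,Y)$ therefore has an orthogonal Efron–Stein decomposition

$$u=\sum_{A\subseteq\mathcal X\setminus S}u_A .$$

Here $u_A$ depends only on $(W,Y_A)$ and, given $W$, has mean zero in each coordinate of $A$. In particular, $u_\emptyset=\mathbb E_H[u\mid W]$. Define

$$e(j)=\frac1L\sum_{i=0}^{L-1}\big(1-(1-2^{-i})^j\big),\qquad \mathcal E(u,v)=\sum_Ae(|A|)\langle u_A,v_A\rangle,$$

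with $e(0)=0$. Let $f(Y)=\mathbb E[\phi(\theta)\mid Y]$.

Our starting point is that the local diameter is the value of a penalized prediction problem. A query removes part of the penalty. Proofs appear in the appendix.

**Lemma 1.** *Over functions $u$ of $Y$,*

$$D(H)=\min_u\big\{\|\phi-u\|^2+\lambda\,\mathcal E(u,u)\big\}.$$

*In particular, $0\le D(H)\le\text{avg-diam}(H)\le1$. The minimizer $g$ has $\operatorname{Var}(g)\le1$ and satisfies*

$$\langle f,h\rangle=\langle g,h\rangle+\lambda\,\mathcal E(g,h) \tag{3}$$

*for every square-integrable function $h$ of $Y$. For every $x\notin S$,*

$$D(H)-s_H(x)\ \ge\ \frac{\lambda}{6L}\sum_{A\ni x,\ |A|\le k}\frac{\|g_A\|^2}{|A|}. \tag{4}$$

### 4.1 Terminology

The *Gibbs sampler* at $H$ draws $W$ given $Y$, and then redraws all unobserved outcomes given $W$ to obtain $Y'$. This is the data augmentation chain of Tanner and Wong (1987). We use two measures of its speed.

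**Assumption 1 (relaxation time $\tau\ge1$).** For every history $H$ and square-integrable $u(Y)$,

$$\operatorname{Var}(u)\le\tau\,\mathbb E_H\operatorname{Var}(u\mid W).$$

**Assumption 2 (expansion constant $\eta\ge1$).** For every history $H$ and every event $E$ determined by $Y$,

$$\Pr(Y\in E,\ Y'\in E)=\mathbb E_H\big[\mu_H(E\mid W)^2\big]\le\mu_H(E)^{1+1/\eta}.$$

Assumption 1 passes from real to Hilbert-valued functions by summing over coordinates. Assumption 2 gives conductance at least $1-2^{-1/\eta}\ge1/(2\eta)$. A reversible chain with conductance $c$ has spectral gap at least $c^2/8$ (Lawler and Sokal, 1988). Hence Assumption 2 implies Assumption 1 with $\tau\le32\eta^2$.

Both assumptions survive the removal of experiments from the pool. Any of the outcomes in the examples below may therefore be hidden from the learner.

**Proposition 2.** *Let $W\in\mathbb R^n$. Suppose that, given $W=w$, the outcome $Y_x$ has density $\exp(y\,a_x^\top w-\Lambda_x(a_x^\top w))$ with respect to a base measure, where $\Lambda_x''\le v$ on $\mathbb R$. Suppose every posterior of $W$ is $c$-strongly log-concave. Put*

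$$\Gamma=\frac vc\Big\|\sum_xa_xa_x^\top\Big\|_{\rm op}.$$

*Then the assumptions hold with $\tau=1+\Gamma$ and $\eta=1+2\Gamma$.*

**Regression.** Take $W=\theta$ with any $c$-strongly log-concave prior. The likelihoods are log-concave, so all posteriors remain $c$-strongly log-concave. Logistic regression has $v=1/4$. Linear regression with noise variance $\sigma^2$ has $v=1/\sigma^2$. For example, with a standard Gaussian prior and a pool of $O(n)$ random unit covariates, $\Gamma=O(v)$ with high probability.

**Dense Ising models.** Let $\theta=Y\in\{\pm1\}^m$ have law proportional to $\exp(\frac12y^\top Jy+b^\top y)$, where $\beta=\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Shift the diagonal so that $0\preceq J\preceq\beta I$. Following Bauerschmidt and Bodineau (2019), take $W=J^{1/2}Y+\mathcal N(0,I)$.

The joint density is proportional to $\exp(-|w|^2/2+y^\top(J^{1/2}w+b))$. Thus the spins are independent given $W$, with $v=1$ and with $a_x$ the rows of $J^{1/2}$. Since $(\log\cosh)''\le1$, every posterior of $W$ is $(1-\beta)$-strongly log-concave. We obtain

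$$\tau=\frac1{1-\beta},\qquad\eta=\frac{1+\beta}{1-\beta}.$$

The couplings may have either sign.

**Sparse graphical models.** Let $\theta=Y$ be a spin system with finitely many states and pairwise interactions on a graph. A *pinning* is a feasible assignment to some of the sites. We use three standard conditions, each required under every pinning.

- The system is *$\kappa$-spectrally independent* if its influence matrix has largest eigenvalue at most $\kappa$. This matrix has entries $\Pr(Y_z=j\mid Y_x=i)-\Pr(Y_z=j)$ for unpinned $x\ne z$, and zero diagonal blocks.
- It is *$b$-marginally bounded* if every nonzero single-site probability is at least $b$.
- It is *totally connected* if single-site changes connect all feasible configurations.

**Proposition 3.** *A totally connected, $\kappa$-spectrally independent, $b$-marginally bounded spin system of maximum degree $r$ satisfies Assumption 2 for an explicit $W$, with $\eta$ depending only on $\kappa,b,r$.*

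This includes the bounded-degree hard-core model at any fixed fugacity below the uniqueness threshold (Anari, Liu and Oveis Gharan, 2020).

The conditional draws in Algorithm 1 can be approximated in polynomial time in all three families. For spin systems one can use Glauber dynamics (Chen, Liu and Vigoda, 2021). In the other two, one can use standard log-concave samplers, provided the regression prior is smooth.

### 4.2 Upper bounds

Let $H_T$ be the history after $T$ steps of LDBAL. The algorithm stops early if it exhausts the pool.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1)$. Run LDBAL with $\lambda=2\tau L/\epsilon$ and $M\ge2T^2\ln(2m)$, where*

$$T\ \ge\ 6k\left(\frac{16\,\tau Lk}{\epsilon^2}\right)^{2\eta}.$$

*Then*

$$\mathbb E\,\text{avg-diam}(H_T)\le\mathrm{OPT}_k+\epsilon .$$

Against batch designs the overhead is nearly linear, and only the relaxation time matters.

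**Theorem 5.** *Suppose Assumption 1 holds, and let $\alpha,\epsilon\in(0,1]$. With $\lambda=8\tau L/\alpha$ and $M=O(T^2\epsilon^{-2}\log 2m)$, LDBAL achieves*

$$\mathbb E\,\text{avg-diam}(H_T)\le(1+\alpha)\,\mathrm{OPT}^{\rm batch}_k+\epsilon$$

*after*

$$T=O\!\left(\tau kL^2\Big(\frac1\alpha\log\frac2\epsilon+\frac1{\alpha^2}\Big)\right)$$

*queries. The implied constants are universal.*

Theorem 4 does not follow from Theorem 5. Even with independent bits, adaptivity can save exponentially many queries, as it does when the target is the bit addressed by $k-1$ other bits.

Both proofs have two parts. First, if the benchmark can still reduce the average diameter, then some single query reduces the local diameter. Second, the local diameter lies in $[0,1]$, so this cannot continue for long.

The difficulty lies in the first part. An adaptive benchmark may seek out experiments that matter only on rare events, and each of these looks useless on average. Applying OSSS given $W$ separates the benchmark's choices from the influences, except that both still depend on $W$. Expansion controls this remaining dependence, because $W$ cannot reliably predict that a rarely used experiment will be queried.

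**Lemma 6.** *Suppose Assumption 2 holds, and fix $H$. Let $h(Y)$ be the Hilbert-valued output of a deterministic decision tree that queries $x\notin S$ with probability $\delta_x$ under $\mu_H$. Let $\psi(W,Y)$ be square-integrable with $\mathbb E_H[\psi\mid W]=0$, and put $I_x=\sum_{A\ni x}\|\psi_A\|^2$. Then*

$$|\langle\psi,h\rangle|\le\sqrt2\,\sup|h|\sum_{x\notin S}\delta_x^{\frac12+\frac1{2\eta}}\sqrt{I_x}.$$

*If $\sum_x\delta_x\le k$ and $\sum_xI_x\le k$, the sum on the right is at most $k\,(\max_xI_x)^{1/(2\eta)}$.*

Fix a deterministic benchmark with at most $k$ queries. Its transcript $\mathcal T$ is a function of $Y$. Define

$$V(H)=\big\|\mathbb E_H[\phi\mid\mathcal T]-\mathbb E_H\phi\big\|^2,\qquad\Delta(H)=\max_{x\notin S}\big(D(H)-s_H(x)\big).$$

Thus $V(H)$ is the expected reduction in average diameter from running the benchmark after $H$.

**Lemma 7.** *Under Assumptions 1 and 2,*

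$$V(H)\le\frac{\tau L}{\lambda}+4\lambda k\Big(\frac{6Lk\,\Delta(H)}{\lambda}\Big)^{1/(2\eta)}. \tag{5}$$

*If the benchmark is a batch design, then under Assumption 1 alone,*

$$V(H)\le\frac{2\tau L}{\lambda}D(H)+12L\lambda k\,\Delta(H). \tag{6}$$

We record two further consequences. The first extends the influential-variable theorem of O'Donnell et al., with a polynomial loss, to every measure in Section 4.1.

**Corollary 8.** *Under Assumptions 1 and 2, every function $h(Y)\in[-1,1]$ computed by a decision tree of depth $k$ satisfies*

$$\max_x\ \mathbb E\operatorname{Var}(h\mid Y_{-x})\ \ge\ \left(\frac{\operatorname{Var}(h)}{\sqrt2\,\tau k}\right)^{2\eta}.$$

**Corollary 9.** *Let $\ell(\theta,a)\in[0,1]$ be any loss on a finite set $\mathcal A$ of decisions. Run LDBAL as in Theorem 4 with $\phi(\theta)=\ell(\theta,\cdot)/\sqrt{|\mathcal A|}$. Its Bayes risk exceeds that of the best adaptive $k$-query policy by at most $\sqrt{|\mathcal A|\epsilon}$.*

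### 4.3 Lower bounds

Efficient posterior sampling alone does not give a dimension-free guarantee. Let $\theta$ be uniform on $\mathbb F_2^n$, let $G\in\mathbb F_2^{n\times2n}$ have columns $a_x$, and let $b\in\mathbb F_2^n$. Set

$$Y_x=a_x^\top\theta,\qquad d(\theta,\theta')=\mathbf 1[b^\top\theta\ne b^\top\theta'].$$

Gaussian elimination samples every posterior exactly. In the *planted* distribution, $G$ is uniform and $b$ is the sum of $k$ randomly chosen columns. Then $\mathrm{OPT}_k=\mathrm{OPT}^{\rm batch}_k=0$.

**Theorem 10.** *Suppose a polynomial-time policy makes at most $n/5$ queries and has expected final average diameter at most $1/4$ on planted instances. Then a polynomial-time algorithm distinguishes planted pairs $(G,b)$ from uniform pairs with advantage at least $1/2-2^{-\Omega(n)}$.*

This distinguishing task is low-weight syndrome decoding. Its hardness is an assumption of the kind used by Alekhnovich (2003), and no polynomial-time algorithm is known even for $k=\lceil\log^2n\rceil$.

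## 5 Discussion

For the models studied here, an efficient learner can match the optimal targeted design at a cost that does not grow with the nuisance dimension. The required change to diameter-based learning is to measure the diameter along the sampler's own trajectory. The resulting cost is governed by how quickly that sampler mixes.

**Limitations.** The exponent in Theorem 4 grows with $\eta$, and the value of $\eta$ supplied by Proposition 3 is large. We do not know whether a fixed polynomial in $k,\tau,1/\epsilon$ is possible against adaptive policies. The assumptions concern the whole pool, so highly redundant pools have large mixing constants. The algorithm needs an upper bound on $\tau$, and the model must be correctly specified. Theorem 10 shows conditionally that some assumption is needed, but not that ours is the weakest possible. We have not evaluated LDBAL empirically.

## A Proofs from Section 4

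### A.1 Proof of Lemma 1

We compare resolvents of reversible chains, as in the ordering theory of Markov chain Monte Carlo (Tierney, 1998).

Let $K$ be the transition operator of one step of a run with $F=S$. Given $W$, redrawing each coordinate with probability $p$ multiplies $u_A$ by $(1-p)^{|A|}$. Averaging over $W$ and $p$ gives, for functions of $Y$,

$$\langle u,(I-K)v\rangle=\mathcal E(u,v).$$

Hence $K$ is self-adjoint, preserves $\mu_H$, and satisfies $0\preceq K\preceq I$. Put

$$g=\sum_{j\ge0}\Pr(N=j)K^jf=\big(I+\lambda(I-K)\big)^{-1}f .$$

This gives (3). The operator applied to $f$ is a contraction that preserves constants and means, so $\operatorname{Var}(g)\le\operatorname{Var}(f)\le1$.

Both parameters drawn in a run have the posterior law. Expanding the square in $d$ gives $D(H)=\|\phi\|^2-\langle f,g\rangle$. On the other hand,

$$\|\phi-u\|^2+\lambda\mathcal E(u,u)=\|\phi\|^2-2\langle f,u\rangle+\langle u,(I+\lambda(I-K))u\rangle .$$

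This is minimized at $u=g$, with value $D(H)$. Taking $u=\mathbb E_H\phi$ shows that $D(H)\le\text{avg-diam}(H)$.

The same calculation applies to $s_H(x)$, with $e(|A\setminus\{x\}|)$ in place of $e(|A|)$. Substituting $g$ into that minimization yields

$$D(H)-s_H(x)\ge\lambda\sum_{A\ni x}\big(e(|A|)-e(|A|-1)\big)\|g_A\|^2 .$$

The difference $e(j)-e(j-1)$ is the average of $p(1-p)^{j-1}$ over the $L$ values of $p$, so it is nonnegative. For $j\le k$, one of these values lies in $(\frac1{2j},\frac1j]$. For that value,

$$p(1-p)^{j-1}\ge\frac1{2j}\Big(1-\frac1j\Big)^{j-1}\ge\frac1{6j}.$$

This proves (4). ∎

### A.2 Proof of Proposition 2

Fix $H$. A $c$-strongly log-concave law satisfies the Poincaré and log-Sobolev inequalities (Bakry, Gentil and Ledoux, 2014):

$$\operatorname{Var}(F)\le\tfrac1c\,\mathbb E|\nabla F|^2,\qquad\operatorname{Ent}(F^2)\le\tfrac2c\,\mathbb E|\nabla F|^2,$$

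where $\operatorname{Ent}(F)=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$.

The likelihood score of the unobserved outcomes is

$$\xi=\sum_{x\notin S}\big(Y_x-\Lambda_x'(a_x^\top w)\big)a_x .$$

Independence and the bound $\Lambda_x''\le v$ give

$$\operatorname{Cov}(\xi\mid w)\preceq c\Gamma I,\qquad\mathbb E[\exp(z^\top\xi)\mid w]\le\exp(c\Gamma|z|^2/2). \tag{7}$$

**Relaxation.** For bounded $u$ we have $\nabla\mathbb E_H[u\mid w]=\mathbb E_H[u\xi\mid w]$. By Cauchy–Schwarz, its squared norm is at most $c\Gamma\operatorname{Var}(u\mid w)$. The Poincaré inequality gives

$$\operatorname{Var}(\mathbb E_H[u\mid W])\le\Gamma\,\mathbb E_H\operatorname{Var}(u\mid W).$$

The law of total variance gives $\tau=1+\Gamma$. The bound extends to $L^2$ by density.

**Expansion.** We use a variant of Herbst's argument. Let $\mu_H(E)>0$ and $\Phi(w)=\mu_H(E\mid w)$. The conditional laws are mutually absolutely continuous, so $\Phi>0$. Also $\nabla\ln\Phi=\mathbb E_H[\xi\mid E,w]$. By Jensen's inequality and (7), for every $z$,

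$$z^\top\nabla\ln\Phi\le c\Gamma|z|^2/2+\ln(1/\Phi).$$

Optimizing over $z$ gives $|\nabla\ln\Phi|^2\le2c\Gamma\ln(1/\Phi)$.

For $q\in[1,2]$ let $Z(q)=\mathbb E_H\Phi^q$. The log-Sobolev inequality for $\Phi^{q/2}$ gives

$$qZ'-Z\ln Z\le\Gamma q^2\,\mathbb E_H[\Phi^q\ln(1/\Phi)]=-\Gamma q^2Z'.$$

Thus $\ell=-\ln Z$ satisfies $\ell'\ge\ell/(q(1+\Gamma q))$. Integrating from $1$ to $2$,

$$\ell(2)\ge\frac{2(1+\Gamma)}{1+2\Gamma}\,\ell(1)=\Big(1+\frac1{1+2\Gamma}\Big)\ln\frac1{\mu_H(E)} .$$

This is Assumption 2. ∎

### A.3 Proof of Proposition 3

Give each site an independent fair bit $\omega_x$. Call $x$ *free* if $\omega_x=1$ and all its neighbors have bit $0$. Let $J_x$ indicate this event. Its probability lies in $[q_0,\frac12]$, where $q_0=2^{-r-1}$.

Let $W$ consist of $\omega$ and the spins at all sites that are not free. No two free sites are adjacent, so the spins are independent given $W$.

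Fix $H$, write $\mu=\mu_H$, and let $\nu\ll\mu$ be any law of $(Y,\omega)$. For a function $Z$ of $(Y,\omega)$, let $\mathrm{KL}(Z)$ be the divergence of its law under $\nu$ from its law under $\mu$. Put

$$Q=2\,\mathrm{KL}(Y,\omega)-\mathrm{KL}(Y)-\mathrm{KL}(W).$$

Steps 1–3 show that

$$\mathrm{KL}(Y)\le\eta\,Q \tag{8}$$

for some $\eta=\eta(\kappa,b,r)\ge1$.

**Step 1: one site.** Suppose $Y_x$ has a law whose nonzero atoms are at least $b$, and is independent of $J_x$. Let $Z_x=(Y_x,J_x)$. Let $U_x$ record $J_x$, together with $Y_x$ when $J_x=0$.

Let $F$ be any probability density relative to the law of $Z_x$. Since $F\le1/(bq_0)$,

$$\operatorname{Ent}F\le\operatorname{Var}F\le\frac4{bq_0}\operatorname{Var}\sqrt F .$$

The maximal correlation of $Y_x$ and $U_x$ is at most $\sqrt{1-q_0}\le1-q_0/2$. On mean-zero functions, the sum of the two conditional expectation operators therefore has norm at most $2-q_0/2$. Hence

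$$\operatorname{Var}\sqrt F\le\frac2{q_0}\Big(\mathbb E\operatorname{Var}(\sqrt F\mid Y_x)+\mathbb E\operatorname{Var}(\sqrt F\mid U_x)\Big).$$

Apply the standard inequality $\operatorname{Var}\sqrt F\le\operatorname{Ent}F$ to each conditional law. With $c_0=8/(bq_0^2)$, the divergences defined by $F$ satisfy

$$\mathrm{KL}(Y_x)+\mathrm{KL}(U_x)\le(2-1/c_0)\,\mathrm{KL}(Z_x). \tag{9}$$

Inequality (9) extends to independent sites with the same constant. Expand all three divergences by the chain rule. On the left, conditioning on all earlier $Z_x$ only increases each term, by convexity. Then apply (9) term by term.

**Step 2: one class of sites.** Partition the unpinned sites into at most $r^2+1$ classes, so that sites in the same class are at graph distance at least three. Fix a class $B$, and write

$$O=Y_{\mathcal X\setminus B},\qquad Z=(Y,J_B),\qquad U=(O,(U_x)_{x\in B}).$$

Given $O$, the pairs $(Y_x,J_x)$ for $x\in B$ are independent under $\mu$. Apply the product form of (9) conditionally on $O$, and average under $\nu$. This gives

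$$\mathrm{KL}(Z)-\mathrm{KL}(O)\le c_0\big([\mathrm{KL}(Z)-\mathrm{KL}(Y)]+[\mathrm{KL}(Z)-\mathrm{KL}(U)]\big).$$

The first bracket is at most $\mathrm{KL}(Y,\omega)-\mathrm{KL}(Y)$. The second is the conditional divergence of the free spins of $B$ given $U$. Under $\mu$, these spins are independent of $\omega$ given $U$. By convexity, the second bracket is therefore at most

$$\mathrm{KL}(Y,\omega)-\mathrm{KL}(U,\omega)\le\mathrm{KL}(Y,\omega)-\mathrm{KL}(W),$$

where we used that $W$ is a function of $(U,\omega)$. Since $\mathrm{KL}(Y)\le\mathrm{KL}(Z)$, we conclude that

$$\mathrm{KL}(Y)-\mathrm{KL}(Y_{\mathcal X\setminus B})\le c_0Q. \tag{10}$$

**Step 3: all classes.** We use the general block factorization theorem of Blanca et al. (2022). Under our hypotheses, it provides $C=C(\kappa,b,r)\ge1$ such that, for any probability weights $(\alpha_B)$ on sets of sites,

$$\Big(\min_x\sum_{B\ni x}\alpha_B\Big)\mathrm{KL}(Y)\le C\sum_B\alpha_B\big(\mathrm{KL}(Y)-\mathrm{KL}(Y_{\mathcal X\setminus B})\big).$$

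The hypotheses are preserved by pinning, so the theorem applies to the system on the unpinned sites. Take uniform weights on the classes. Then (10) gives (8) with $\eta=C(r^2+1)c_0$.

**Step 4: expansion.** Let $\mu(E)>0$, $\Phi=\mu(E\mid W)$ and $z=\mathbb E_\mu\Phi^2$. Choose $d\nu/d\mu=\mathbf 1_E\,\Phi/z$. Then

$$\mathrm{KL}(Y,\omega)=\mathbb E_\nu\ln\Phi-\ln z,\qquad\mathrm{KL}(W)=2\,\mathbb E_\nu\ln\Phi-\ln z .$$

Thus $Q=-\ln z-\mathrm{KL}(Y)$. Since $\nu$ is supported on $E$, we have $\mathrm{KL}(Y)\ge-\ln\mu(E)$. By (8),

$$-\ln z\ge(1+1/\eta)\,\mathrm{KL}(Y)\ge-(1+1/\eta)\ln\mu(E).\qquad∎$$

### A.4 Proof of Lemma 6

Condition on $W$, so that the unobserved outcomes have a product law. We first apply the hybrid argument of O'Donnell et al. (2005).

Let $Y'$ be an independent draw from this law. Let $x_1,x_2,\dots$ be the distinct unobserved coordinates that the tree queries on $Y$. Obtain $Z^t$ from $Y$ by replacing coordinates $x_1,\dots,x_t$ with those of $Y'$. Once the tree stops, keep $Z^t$ fixed.

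Given the first $t-1$ queries and answers, $x_t$ is determined and $Z^{t-1}$ has the original product law. Moreover, $Z^t$ is obtained from $Z^{t-1}$ by redrawing coordinate $x_t$ independently. The last hybrid $Z^m$ is independent of the full transcript, and hence of $h(Y)$. Since $\psi$ has conditional mean zero, telescoping gives

$$\big|\mathbb E_H[\psi\cdot h\mid W]\big|\le\sup|h|\sum_x\delta_x(W)\,r_x(W).$$

Here $\delta_x(W)$ is the conditional probability of querying $x$. The quantity $r_x(W)$ is the conditional mean of $|\psi(W,Y)-\psi(W,Y^{(x)})|$, where $Y^{(x)}$ has coordinate $x$ redrawn.

Jensen's inequality and orthogonality give $\mathbb E_H\,r_x(W)^2\le2I_x$. The event that the tree queries $x$ is determined by $Y$, so Assumption 2 gives

$$\mathbb E_H\,\delta_x(W)^2\le\delta_x^{1+1/\eta}.$$

Averaging over $W$ and applying Cauchy–Schwarz to each term proves the first claim.

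For the second claim, put $a=\frac12+\frac1{2\eta}\le1$. Since $\frac12=(1-a)+\frac1{2\eta}$, Hölder's inequality gives

$$\sum_x\delta_x^a\sqrt{I_x}\le(\max_xI_x)^{\frac1{2\eta}}\Big(\sum_x\delta_x\Big)^{a}\Big(\sum_xI_x\Big)^{1-a}\le k\,(\max_xI_x)^{\frac1{2\eta}}.\qquad∎$$

### A.5 Proof of Lemma 7

Let $h=\mathbb E_H[\phi\mid\mathcal T]-\mathbb E_H\phi$, and drop $H$ from the notation $V,D,\Delta$. The range of $\phi$ has diameter at most $\sqrt2$, so $|h|\le\sqrt2$. Also $h$ has mean zero, and $V=\|h\|^2=\langle f,h\rangle$.

For $j\ge1$ we have $1/L\le e(j)\le1$. Assumption 1 and Lemma 1 therefore give

$$\operatorname{Var}(g)\le\tau\sum_{A\ne\emptyset}\|g_A\|^2\le\tau L\,\mathcal E(g,g)\le\frac{\tau LD}{\lambda}.$$

By (3) and Cauchy–Schwarz,

$$V\le\sqrt{V\tau LD/\lambda}+\lambda\,\mathcal E(g,h). \tag{11}$$

**Adaptive benchmark.** Split $h$ according to the sequence of coordinates that the benchmark queries. Each summand depends on at most $k$ coordinates, so $h_A=0$ whenever $|A|>k$. Hence $\mathcal E(g,h)=\langle\psi,h\rangle$, where

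$$\psi=\sum_{1\le|A|\le k}e(|A|)\,g_A .$$

This function has mean zero given $W$. By (4), its influences satisfy

$$I_x\le\sum_{A\ni x,\ |A|\le k}\|g_A\|^2\le\frac{6Lk\Delta}\lambda,\qquad\sum_xI_x\le k\operatorname{Var}(g)\le k .$$

Lemma 6 gives $\mathcal E(g,h)\le2k(6Lk\Delta/\lambda)^{1/(2\eta)}$. Since $D\le1$, the square root in (11) is at most $V/2+\tau L/(2\lambda)$. Rearranging proves (5).

**Batch benchmark.** Let $B$ be the set of unobserved experiments in the batch. Then $h_A=0$ unless $A\subseteq B$. By Cauchy–Schwarz and (4),

$$\mathcal E(g,h)^2\le V\sum_{\emptyset\ne A\subseteq B}\|g_A\|^2\le V\sum_{x\in B}\ \sum_{A\ni x,\ |A|\le k}\frac{\|g_A\|^2}{|A|}\le V\,\frac{6Lk\Delta}\lambda .$$

Thus (11) gives $\sqrt V\le\sqrt{\tau LD/\lambda}+\sqrt{6L\lambda k\Delta}$. Squaring proves (6). ∎

### A.6 Proof of Theorem 4

If $T\ge m$, the algorithm observes every outcome and the claim is immediate. Assume $T<m$.

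Put $a_t=\mathbb E\,\text{avg-diam}(H_t)$ and $d_t=\mathbb ED(H_t)$. The algorithm's internal randomness is independent of $(\theta,Y)$, so its posterior at time $t$ is $\mu_{H_t}$. By the law of total variance, $a_t$ is nonincreasing. By (1) and Lemma 1, $d_t$ is nonincreasing and $0\le d_t\le a_t\le1$. By (1) and (2),

$$\mathbb E\Delta(H_t)\le d_t-d_{t+1}+2\zeta. \tag{12}$$

Fix a deterministic benchmark with expected final average diameter $a^\star$. Observing $H_t$ as well as its transcript can only reduce the expected posterior variance. Therefore

$$a_t-\mathbb EV(H_t)\le a^\star. \tag{13}$$

Our choice of $M$ gives $2\zeta\le1/T$. Summing (12), we obtain $\frac1T\sum_{t<T}\mathbb E\Delta(H_t)\le2/T$. Our choice of $\lambda$ gives $\tau L/\lambda=\epsilon/2$ and $6L/\lambda\le3$. By (5) and Jensen's inequality,

$$\frac1T\sum_{t<T}\mathbb EV(H_t)\le\frac\epsilon2+\frac{8\tau Lk}{\epsilon}\Big(\frac{6k}T\Big)^{1/(2\eta)}\le\epsilon. \tag{14}$$

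Averaging (13) and using the monotonicity of $a_t$ gives $a_T\le a^\star+\epsilon$. Take the infimum over benchmarks. ∎

### A.7 Proof of Theorem 5

Keep the notation of A.6 and use an optimal batch design as the benchmark. As before, we may assume $T<m$. Put

$$\beta=\alpha/4,\qquad R=12L\lambda k=96\tau L^2k/\alpha .$$

Choose $M=\lceil32R^2\epsilon^{-2}\ln(2m)\rceil$, so that $\zeta\le\epsilon/(8R)$. Combining (6), (12), (13) and $d_t\le a_t$ gives

$$(1-\beta)a_t\le a^\star+2R\zeta+R(d_t-d_{t+1}).$$

With $c=(a^\star+2R\zeta)/(1-\beta)$, it follows that

$$d_t-c\le a_t-c\le2R(d_t-d_{t+1}). \tag{15}$$

Hence $d_{t+1}-c\le(1-\frac1{2R})(d_t-c)$. After $T_1=\lceil2R\ln(4/\epsilon)\rceil$ steps, $d_{T_1}\le c+\epsilon/4$.

Now average (15) over the next $T_2=\lceil2R/\beta\rceil$ steps. For $T=T_1+T_2$,

$$a_T\le c+\frac{2R\,d_{T_1}}{T_2}\le(1+\beta)c+\frac\epsilon4 .$$

Since $(1+\beta)/(1-\beta)\le1+\alpha\le2$, this is at most

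$$(1+\alpha)a^\star+4R\zeta+\frac\epsilon4\le(1+\alpha)a^\star+\epsilon.\qquad∎$$

### A.8 Proofs of Corollaries 8 and 9

For Corollary 8, take the empty history and $\psi=h-\mathbb E[h\mid W]$. Then

$$\langle\psi,h\rangle=\mathbb E\operatorname{Var}(h\mid W)\ge\operatorname{Var}(h)/\tau .$$

As in A.5, $h_A=0$ for $|A|>k$, so $\sum_xI_x\le k$. Also

$$I_x=\mathbb E\operatorname{Var}(h\mid W,Y_{-x})\le\mathbb E\operatorname{Var}(h\mid Y_{-x}).$$

Lemma 6 gives the claim.

For Corollary 9, the posterior Bayes risk is $\sqrt{|\mathcal A|}$ times the smallest coordinate of the posterior mean of $\phi$. Observing a benchmark's transcript after $H_t$ therefore reduces the expected risk by at most $\sqrt{|\mathcal A|\,\mathbb EV(H_t)}$. The resulting expected risk is at most the benchmark's own.

By (14), some $t<T$ has $\mathbb EV(H_t)\le\epsilon$. The expected Bayes risk of LDBAL is nonincreasing in $t$, which completes the proof. ∎

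### A.9 Proof of Theorem 10

The average diameter is $0$ if $b$ lies in the span of the queried columns, and $1/2$ otherwise. On planted instances, the policy's queries must therefore span $b$ with probability at least $1/2$.

Given $(G,b)$, draw $\theta$ and simulate the policy within its time and query limits. Accept if the queried columns span $b$. For a uniform pair, acceptance requires $b$ to be a sum of at most $n/5$ columns. This has probability at most

$$2^{-n}\sum_{j\le n/5}\binom{2n}j\le2^{-n+2n\,h_2(0.1)}\le2^{-0.06n},$$

where $h_2$ is the binary entropy function. ∎
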